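# Reading Dependencies from Binary Bayesian Networks: The Families That Are Always Faithful

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every leaky noisy-OR Bayesian network is faithful to its graph, whatever the graph and with no exceptional parameter values. This is one case of a classification. Consider a family of strictly positive binary conditional distributions that includes all priors and all positive single-parent links. We prove that all the networks built from the family are faithful iff they all satisfy weak transitivity, and that this happens iff the family is contained in one of five explicit families. One of the five yields the known case of directed trees. The other four impose no restriction on the graph.

## 1 INTRODUCTION

Separation in the graph $G$ of a Bayesian network implies independence in its distribution $p$. Lack of separation need not imply dependence, because the effects of several paths may cancel and because dependence may fail to travel along a single path. The converse implication, called faithfulness, is therefore usually assumed. It holds for almost all parameter values [Meek, 1995], but this says nothing about a particular network, whose parameters may be shared, rounded or tuned.

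A different approach is to find conditions under which dependencies are guaranteed. [Peña, 2007] gives a criterion for reading dependencies when $G$ is a polytree and $p$ is a graphoid that satisfies composition and weak transitivity. It is deduced there that $p$ is faithful if $G$ is a directed tree. For strictly positive binary distributions on trees, faithfulness had been proven by [Becker et al., 2000]. Two questions remain. Which Bayesian networks are guaranteed to satisfy composition and weak transitivity? And must faithfulness be assumed once the graph has undirected cycles?

We answer both questions for binary networks by constraining the conditional distributions instead of the graph. Suppose that the probability that each node is off is a strictly decreasing and log-supermodular function of its parents. We prove that $p$ is then faithful to $G$, for every $G$. This covers all leaky noisy-OR networks, even though positive dependence due to common causes and negative dependence due to explaining away coexist in them. We then determine all the families of conditional distributions that give this guarantee, among those that include the priors and the positive single-parent links. Every other such family contains a network that violates weak transitivity.

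Section 2 fixes the notation. Section 3 introduces the five families and proves a strict correlation inequality. Section 4 proves faithfulness, the classification, and an extension to variables with more than two states. Section 5 relates the results to earlier work.

## 2 PRELIMINARIES

Let $G$ be a directed acyclic graph (DAG) over a finite set $\mathbf U$ of random variables. The variables take values in $\{0,1\}$, except in Theorem 3. Juxtaposition of sets denotes union, and $Pa(X)$ denotes the parents of $X$. We write $sep(\mathbf X,\mathbf Y|\mathbf Z)$ for d-separation in $G$. It fails iff some path avoiding $\mathbf Z$ joins $\mathbf X$ to $\mathbf Y$ in the moral graph of the subgraph induced by $\mathbf{XYZ}$ and their ancestors [Lauritzen, 1996].

A *mechanism* with $k\ge 0$ parents is a function $q:\{0,1\}^k\to(0,1)$ that depends on each of its arguments. A Bayesian network (BN) assigns a mechanism $q_X=p(X=0|Pa(X))$ to each node, and represents $p=\prod_X p(X|Pa(X))$. Thus $p$ is strictly positive and $G$ is a minimal directed independence map of $p$. For a family $\mathcal F$ of mechanisms, an *$\mathcal F$-network* is a BN, over any DAG, whose mechanisms belong to $\mathcal F$.

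In any BN, $sep(\mathbf X,\mathbf Y|\mathbf Z)$ implies $\mathbf X\perp\mathbf Y|\mathbf Z$. The BN is *faithful* if the converse holds too. Following [Peña, 2007], a *CWT graphoid* is a graphoid that satisfies

- composition: $\mathbf X\perp\mathbf Y|\mathbf Z\ \wedge\ \mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$, and
- weak transitivity: $\mathbf X\perp\mathbf Y|\mathbf Z\ \wedge\ \mathbf X\perp\mathbf Y|\mathbf ZV\Rightarrow\mathbf X\perp V|\mathbf Z\ \vee\ V\perp\mathbf Y|\mathbf Z$, for any single variable $V\notin\mathbf{XYZ}$.

The distribution of a faithful BN is a CWT graphoid [Pearl, 1988]. Both properties pass to marginals.

Let $h$ be a positive function of binary variables, and let $\Delta_A$ denote the value at $A=1$ minus the value at $A=0$. A *context* is an assignment to the remaining variables, and the *zero context* sets them all to 0. The *variables of* $h$ are those on which it actually depends. Two variables $A$ and $B$ *interact* in $h$ if $\Delta_A\Delta_B\log h\neq0$ in some context. We say that $h$ *splits* over a partition of its arguments if it is a product of functions of the individual parts. Expanding $\log h$ as a multilinear polynomial shows that this happens iff no two variables in different parts interact.

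## 3 OR-LIKE NETWORKS

**Definition 1** *A positive function $h$ of binary variables is OR-like if $\Delta_A\log h\le0$ and $\Delta_A\Delta_B\log h\ge0$ for all $A\ne B$ and all contexts.*

In other words, $h$ is non-increasing and log-supermodular. Two facts are immediate.

**(F1)** Fixing some arguments of an OR-like function gives an OR-like function. A product of OR-like functions is OR-like. Its variables and its interactions are those of all its factors together, since terms of equal sign cannot cancel.

**(F2)** If $h$ is OR-like, then $\Delta_A\log h$ is non-positive and non-decreasing in the context. So, if it is non-zero in some context, it is non-zero in the zero context. If it is zero in some context, it is zero when all the other variables equal 1.

The *dual* of a mechanism $q$ is $q^*(x)=1-q(\mathbf 1-x)$. Replacing every mechanism of a BN by its dual just exchanges the names of the two states.

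**Definition 2** *We define five families of mechanisms.*

- *$\mathcal T$ consists of the mechanisms with at most one parent.*
- *$\mathcal S$ consists of the OR-like mechanisms that are strictly decreasing in every parent, in every context.*
- *$\mathcal I$ consists of the OR-like mechanisms in which every two parents interact in the zero context.*
- *$\mathcal S^*$ and $\mathcal I^*$ consist of the duals of the members of $\mathcal S$ and $\mathcal I$.*

For instance, $\mathcal S$ contains $q(x)=\phi(\sum_i w_ix_i)$ whenever the weights are positive and $\phi$ is a strictly decreasing log-convex function with values in $(0,1)$. For $b>0$, the choice $\phi(t)=e^{-b-t}$ gives the leaky noisy-OR, and $\phi(t)=1/(1+b+t)$ gives an activation probability of Michaelis–Menten form. The latter satisfies all the inequalities in Definition 1 strictly. Hence $\mathcal S\cap\mathcal I$ has non-empty interior for every number of parents.

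We now show that OR-like functions remain OR-like when a node is summed out, and that summing out cannot create a factorization. The idea of propagating non-increasing log-supermodular functions comes from [Liggett, 2006], where it is applied to spin systems in continuous time. What we need in addition is the case of equality.

**Lemma 1** *Let $h(x,y)$ be an OR-like function of $\mathbf VY$ that depends on $Y$. Let $q(x)$ be an OR-like function of $\mathbf V$ with values in $(0,1)$, and let*
$$h'(x)=q(x)h(x,0)+(1-q(x))h(x,1).$$

*(i) The function $h'$ is OR-like. It depends on every variable of $q$ and on every variable of $h$ other than $Y$.*

*(ii) Suppose that $h'$ splits over a partition $(\mathbf L,\mathbf R)$ of $\mathbf V$. Then $Y$ can be added to one of the parts so that this part contains all the variables of $q$, and $h$ splits over the new partition.*

**Proof:** Let $\ell=\log q$, $u=\log h(\cdot,0)$, $v=\log h(\cdot,1)$ and $\rho=u-v$. Extend these four functions multilinearly to $[0,1]^{\mathbf V}$, and extend $q=e^\ell$ and $h'=qe^u+(1-q)e^v$ accordingly. Subscripts denote partial derivatives. The values and derivatives of a multilinear function are averages of their values at the corners. So, on the whole cube and for $A\neq B$,
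$$\ell<0\le\rho,\qquad \ell_A,\,u_A,\,v_A,\,\rho_A\le0,\qquad \ell_{AB},\,u_{AB},\,v_{AB}\ge0 .$$
Let $w=qe^u/h'$, $\bar w=1-w$ and
$$\kappa=\frac{w-q}{1-q}=\frac{q(e^u-e^v)}{h'}.$$
Then $0<w<1$ and $\kappa\ge0$, with $\kappa>0$ iff $\rho>0$. Differentiation gives
$$(\log h')_A=wu_A+\bar wv_A+\kappa\ell_A, \tag{1}$$
$$(\log h')_{AB}=wu_{AB}+\bar wv_{AB}+\kappa\ell_{AB}+\frac{\bar w\kappa\,\ell_A\ell_B}{1-q}+w\bar w\left(\frac{\ell_A\rho_B+\rho_A\ell_B}{1-q}+\rho_A\rho_B\right). \tag{2}$$
Every term in (1) is non-positive, and every term in (2) is non-negative. Integrating over the edges and the two-dimensional faces of the cube shows that $h'$ is OR-like.

If $h$ depends on $A$, then $u_A$ or $v_A$ is negative on some edge, so $h'$ depends on $A$. Next, $\rho(\mathbf 0)>0$ by (F2), because $h$ depends on $Y$. If $q$ depends on $A$, it follows from (F2) that $\kappa\ell_A<0$ inside the edge that leaves $\mathbf 0$ in direction $A$. This proves (i).

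Now suppose that $h'$ splits over $(\mathbf L,\mathbf R)$. On every face with directions $A\in\mathbf L$ and $B\in\mathbf R$, the integral of (2) is zero, so each of its terms vanishes. We draw three conclusions.

First, $u_{AB}=v_{AB}=0$ on all these faces. Hence each of $u$, $v$ and $\rho$ is a function of $\mathbf L$ plus a function of $\mathbf R$.

Second, $q$ cannot depend on both some $A\in\mathbf L$ and some $B\in\mathbf R$. Otherwise, (F2) would give $\kappa\ell_A\ell_B>0$ at $\mathbf 0$. Thus $\ell$ is a function of one part only.

Third, suppose that $\ell$ or $\rho$ depends on some $A\in\mathbf L$, and that $\ell$ or $\rho$ depends on some $B\in\mathbf R$. By the first two conclusions, the contexts in $\mathbf L$ and in $\mathbf R$ that exhibit these dependencies can be chosen separately. On the resulting face, one of $\ell_A\rho_B$, $\rho_A\ell_B$ and $\rho_A\rho_B$ is positive. This is a contradiction.

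So one part contains all the variables of $\ell$ and of $\rho$. Add $Y$ to that part. Since $\log h=u-y\rho$, the function $h$ splits as required. $\square$

**Lemma 2** *Consider a BN over $\mathbf V$ with OR-like mechanisms, and let $f$, $g$ and $h$ be OR-like functions of $\mathbf V$. Suppose that every childless node is a variable of $fgh$. Join two nodes if they are adjacent in the DAG or interact in $f$, $g$ or $h$. If some connected component of the resulting graph contains a variable of $f$ and a variable of $g$, then*
$$E[h]\,E[hfg]>E[hf]\,E[hg].$$

**Proof:** Take two new binary variables $S$ and $T$, and a constant $c>0$ smaller than all the values of $f$ and $g$. The function
$$H(x,s,t)=h(x)f(x)^{1-s}g(x)^{1-t}c^{s+t}$$
is OR-like. In it, $S$ interacts with every variable of $f$, and $T$ interacts with every variable of $g$. Moreover, $H$ has all the variables and interactions of $fgh$.

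Average out the nodes of $\mathbf V$ one at a time, in reverse topological order, using their mechanisms. By induction and Lemma 1(i), the current function is always OR-like and depends on the next node to be removed. Indeed, that node is either a variable of $H$ or a parent of a node already removed. We end with an OR-like function $H'(s,t)$, whose values at $00$, $11$, $01$ and $10$ are $E[hfg]$, $c^2E[h]$, $cE[hf]$ and $cE[hg]$. This proves the weak inequality.

If equality holds, then $H'$ splits over $(\{S\},\{T\})$. Restore the nodes one at a time with Lemma 1(ii). We obtain a partition into two parts that separates $S$ from $T$, over which $H$ splits, and in which every node lies with its parents. The variables of $f$ lie with $S$, those of $g$ lie with $T$, and no edge of the graph in the statement crosses the partition. This contradicts the hypothesis. $\square$

## 4 READING DEPENDENCIES

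We first prove that, in each of the five families, lack of separation identifies all and only the dependencies in $p$. The proof constructs a value of the conditioning set at which the dependence is visible.

**Theorem 1** *Let $\mathcal F$ be one of $\mathcal T$, $\mathcal S$, $\mathcal I$, $\mathcal S^*$ and $\mathcal I^*$. Then every $\mathcal F$-network is faithful.*

**Proof:** If $sep(\mathbf X,\mathbf Y|\mathbf Z)$ fails, then $sep(A,B|\mathbf Z)$ fails for some $A\in\mathbf X$ and $B\in\mathbf Y$. It suffices to find a value $z$ such that $A$ and $B$ are dependent given $\mathbf Z=z$.

The case of $\mathcal T$ is due to [Becker et al., 2000], and we recall the reason. The unique path between $A$ and $B$ avoids $\mathbf Z$. For any $z$, the $2\times2$ matrix $p(a,b,z)$ is a product of positive diagonal matrices and of the non-singular matrices of the mechanisms on the path. It is therefore non-singular.

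By duality, it remains to consider $\mathcal S$ and $\mathcal I$. We may delete all the nodes other than $AB\mathbf Z$ and their ancestors. Let $\mathbf V=\mathbf U\setminus\mathbf Z$, and let $G_{\mathbf V}$ be the subgraph it induces.

*Step 1: Choosing $z$.* For $C\in\mathbf Z$, let $\mathbf K_C=Pa(C)\setminus\mathbf Z$. Once values have been chosen for $Pa(C)\cap\mathbf Z$, let $\tilde q_C$ be the function of $\mathbf K_C$ obtained by substituting them in $q_C$. For $\mathbf J\subseteq\mathbf Z$, let $\Gamma(\mathbf J)$ be the undirected graph over $\mathbf V$ that joins two nodes if

- they are adjacent in $G$, or
- they both belong to $\mathbf K_C$ for some $C\in\mathbf J$, or
- they interact in $\tilde q_C$ for some $C\in\mathbf Z\setminus\mathbf J$.

Removing a node from $\mathbf J$ can only remove edges. By the moral graph criterion, $\Gamma(\mathbf Z)$ connects $A$ and $B$.

Start with $\mathbf J=\mathbf Z$ and visit the nodes $C\in\mathbf Z$ in a topological order. If $\Gamma(\mathbf J\setminus C)$ connects $A$ and $B$, remove $C$ from $\mathbf J$ and set $z_C=0$. Otherwise, keep $C$ and set $z_C=1$. The order ensures that each $\tilde q_C$ is defined when it is needed. For the final $\mathbf J$, the graph $\Gamma(\mathbf J)$ connects $A$ and $B$, but $\Gamma(\mathbf J\setminus C)$ does not for any $C\in\mathbf J$. Moreover:

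$(*)$ After $z$ is substituted, every mechanism still depends on all its parents in $\mathbf V$.

For $\mathcal S$, this holds for any $z$. For $\mathcal I$, the procedure gives $z=\mathbf 0$: if all the earlier values are 0, then every two nodes of $\mathbf K_C$ interact in $\tilde q_C$, so removing $C$ removes no edge. Then $(*)$ follows from (F2). From now on we use only $(*)$ and the fact that the mechanisms are OR-like.

*Step 2: Arranging the nodes in a chain.* Call the connected components of $\Gamma(\emptyset)$ *blocks*. A block *touches* $C\in\mathbf J$ if it meets $\mathbf K_C$. Since $\Gamma(\mathbf J)$ connects $A$ and $B$, there is a shortest sequence
$$\mathbf B_0,\ C_1,\ \mathbf B_1,\ \dots,\ C_k,\ \mathbf B_k\qquad(k\ge0)$$
of blocks and nodes of $\mathbf J$ such that $A\in\mathbf B_0$, $B\in\mathbf B_k$, and both $\mathbf B_{i-1}$ and $\mathbf B_i$ touch $C_i$. By the minimality of $\mathbf J$, we have $\mathbf J=\{C_1,\dots,C_k\}$.

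Because the sequence is shortest, its terms are distinct, and no block touches two nodes $C_i$ and $C_j$ with $j>i+1$. For the same reason, $\mathbf B_0$ can touch only $C_1$, and $\mathbf B_k$ can touch only $C_k$. Hence we can partition $\mathbf V$ into unions of blocks $\mathbf V_0,\dots,\mathbf V_k$ so that
$$\mathbf B_i\subseteq\mathbf V_i\quad\text{and}\quad\mathbf K_{C_i}\subseteq\mathbf V_{i-1}\mathbf V_i .$$

Every $\tilde q_C$ splits over the blocks. By (F1), we can therefore write
$$\prod_{C\in\mathbf Z\setminus\mathbf J}\tilde q_C=\prod_{i=0}^k h_i\qquad\text{and}\qquad\tilde q_{C_i}=g_{i-1}f_i\quad(1\le i\le k),$$
where $f_i$, $g_i$ and $h_i$ are OR-like functions of $\mathbf V_i$. Complete the list with $f_0=2^{-x_A}$ and $g_k=2^{-x_B}$.

No edge of $G_{\mathbf V}$ joins two blocks. So the mechanisms of the nodes in $\mathbf V_i$, with $z$ substituted, define a BN $p_i$ over $\mathbf V_i$. For every value $x$ of $\mathbf V$,
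$$p(x,z)=\prod_{i=0}^k p_ih_i\ \prod_{i=1}^k(1-g_{i-1}f_i). \tag{3}$$

*Step 3: Computing a determinant.* For $s,t\in\{0,1\}$, let
$$M_i(s,t)=E_{p_i}[h_if_i^sg_i^t],\qquad N(s,t)=\sum_xp(x,z)f_0^sg_k^t .$$
Let $D=\mathrm{diag}(1,-1)$. Substituting $1-g_{i-1}f_i=\sum_{e=0}^1(-1)^eg_{i-1}^ef_i^e$ in (3) gives
$$N=M_0DM_1D\cdots DM_k. \tag{4}$$

We check that Lemma 2 applies to $p_i$, $f_i$, $g_i$ and $h_i$. A node of $\mathbf V_i$ that is childless in $G_{\mathbf V}$ is $A$, $B$, or a parent of a node in $\mathbf Z$. By $(*)$, it is a variable of $f_ig_ih_i$. Also by $(*)$, the block $\mathbf B_i$ contains a variable of $f_i$ and a variable of $g_i$. Finally, every edge of $\Gamma(\emptyset)$ within $\mathbf B_i$ is an edge of the DAG of $p_i$ or an interaction in $f_i$, $g_i$ or $h_i$.

Thus $\det M_i>0$ for all $i$, and $\det N\ne0$ by (4). But
$$\det N=p(z)^2\,\mathrm{Cov}(2^{-A},2^{-B}\mid\mathbf Z=z).$$
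Therefore, $A\not\perp B|\mathbf Z$. $\square$

We now prove that the list in Theorem 1 is complete. Call a family of mechanisms *basic* if it contains every mechanism without parents and every one-parent mechanism with $q(0)>q(1)$. The five families are basic. So are the leaky noisy-OR family and the logistic and probit families with positive weights.

Fix a basic family $\mathcal F$. A *gadget* is an $\mathcal F$-network with an output node, except that some roots, the inputs, are given no mechanism. A function $P$ is *realizable* if $P(x)$ is the probability that the output of some gadget is 1 when its inputs equal $x$. A BN whose conditional distributions are realizable is a marginal of an $\mathcal F$-network, as is seen by inserting a separate gadget for each node.

We identify $P$ with its multilinear extension. If $P,P_1,\dots,P_k$ are realizable, then so is the function with values $P(P_1(x),\dots,P_k(x))$ at binary $x$, because separate gadgets are independent given their inputs. All the constants in $(0,1)$ are realizable, and so are all the strictly increasing affine maps $[0,1]\to(0,1)$.

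For a positive function $P$ of two inputs, let
$$\omega(P)=\frac{P_{00}P_{11}}{P_{01}P_{10}},\qquad\gamma(P)=P_{00}+P_{11}-P_{01}-P_{10}.$$
Suppose that $P$ has values in $(0,1)$. Call it *increasing* if it is strictly increasing in each input in each context. Call it *neutral* if it is increasing, $\omega(P)<1$ and $\omega(1-P)<1$. For increasing $P$, let $d=(P_{10}-P_{00})(P_{01}-P_{00})>0$. The determinants of the $2\times2$ tables $P$ and $1-P$ are $\gamma(P)P_{00}-d$ and $-\gamma(P)(1-P_{00})-d$. Hence
$$\gamma(P)\le0\Rightarrow\omega(P)<1,\qquad\gamma(P)=0\Rightarrow P\text{ is neutral}. \tag{5}$$

**Lemma 3** *If a neutral function is realizable, then some $\mathcal F$-network violates weak transitivity.*

**Proof:** Let $P$ be neutral and realizable. For $\alpha,\beta>0$, the function $P^{\alpha\beta}=(\alpha+P)/(1+\alpha+\beta)$ is realizable, and
$$\omega(P^{\alpha\beta})=\omega(\alpha+P),\qquad\omega(1-P^{\alpha\beta})=\omega(\beta+1-P).$$
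The right-hand sides are continuous rational functions of $\alpha\geq0$ and $\beta\geq0$, respectively. They are smaller than 1 at zero and tend to 1 at infinity. So there is $\theta_0\in(0,1)$ such that, for every $\theta\in(\theta_0,1)$, some realizable $Q^\theta$ satisfies
$$\omega(Q^\theta)=\omega(1-Q^\theta)=\theta .$$

When the second input of $P^{\alpha\beta}$ equals $c$, the odds ratio between its first input and its output is
$$R_c=\frac{(\alpha+P_{1c})(\beta+1-P_{0c})}{(\alpha+P_{0c})(\beta+1-P_{1c})}.$$
For large $\alpha$ and $\beta$, both $R_0$ and $R_1$ lie in $(1,1/\theta_0)$. The ratio $R_1/R_0=\omega(\alpha+P)/\omega(\beta+1-P)$ is a non-constant rational function of $\alpha$, so we can also ensure that $R_0\ne R_1$.

Build a BN with roots $A$ and $C$, in which the nodes $V$, $B$, $D_1$ and $D_2$ equal 1 with probabilities
$$P^{\alpha\beta}(A,C),\qquad P^{\alpha\beta}(V,C),\qquad Q^{1/R_0}(A,V),\qquad Q^{1/R_1}(V,B),$$
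respectively. Let $\mathbf Z=\{C,D_1,D_2\}$. For each $z=(c,d_1,d_2)$, we have $p(a,v,b,z)=\phi(a,v)\psi(v,b)$ with $\omega(\phi)=R_c/R_0$ and $\omega(\psi)=R_c/R_1$.

If $c=0$, then $A$ is independent of $VB$ given $z$, whereas $V$ and $B$ are dependent. If $c=1$, then $AV$ is independent of $B$ given $z$, whereas $A$ and $V$ are dependent. Consequently, $A\perp B|\mathbf Z$ and $A\perp B|\mathbf ZV$, but $A\not\perp V|\mathbf Z$ and $V\not\perp B|\mathbf Z$. The BN is a marginal of an $\mathcal F$-network, which has the same violation. $\square$

**Theorem 2** *For a basic family $\mathcal F$, the following are equivalent.*

*(a) Every $\mathcal F$-network is faithful.*

*(b) The distribution of every $\mathcal F$-network is a CWT graphoid.*

*(c) Every $\mathcal F$-network satisfies weak transitivity.*

*(d) $\mathcal F$ is contained in one of $\mathcal T$, $\mathcal S$, $\mathcal I$, $\mathcal S^*$ and $\mathcal I^*$.*

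**Proof:** Theorem 1 gives (d) $\Rightarrow$ (a), and Section 2 gives (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Assume (c), and assume that $\mathcal F\not\subseteq\mathcal T$. By Lemma 3, no neutral function is realizable.

*Step 1: On the realizable increasing functions of two inputs, $\gamma$ is non-zero and has constant sign.* It is non-zero by (5). Suppose that $P$ and $Q$ are two such functions with $\gamma(P)<0<\gamma(Q)$. For $t\in[0,1]$ and binary $x$, let
$$W_t(x)=P\left(\tfrac14+\tfrac{1-t}2P(x),\ \tfrac14+\tfrac t2Q(x)\right).$$
For $0<t<1$, the function $W_t$ is realizable and increasing. Moreover, $W_0$ and $W_1$ are strictly increasing affine functions of $P$ and $Q$, respectively. So $\gamma(W_0)<0<\gamma(W_1)$, and $\gamma(W_t)=0$ for some $0<t<1$. This is a contradiction.

*Step 2: No strictly decreasing function of one input is realizable.* Suppose that $\nu$ is one. By composing it with increasing maps, we can realize affine maps with slope of either sign and range inside any prescribed open subinterval of $(0,1)$.

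Take $q\in\mathcal F$ with at least two parents. The derivatives of $1-q$ in its first two arguments are non-zero polynomials, so both are non-zero near some interior point of the cube. Fix the other arguments at that point. For the first two, substitute affine maps with small ranges near that point and slopes of the appropriate signs. This gives a realizable increasing $P$. The function $\nu(P(\nu(a),\nu(b)))$ is also realizable and increasing. Its $\gamma$ equals $\gamma(P)$ times the cube of the slope of $\nu$, which contradicts Step 1.

*Step 3: Up to duality, every $q\in\mathcal F$ is OR-like.* By Step 2 and continuity, the first derivatives of $1-q$ are non-negative on the cube. They are multilinear and not identically zero, so they are positive in its interior.

Choose two parents of $q$, if it has that many. Fix the other arguments in $(0,1)$, and substitute for the chosen two the increasing affine map onto $[\epsilon,1-\epsilon]$. The result is a realizable increasing function $P$.

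Duality preserves (c), preserves being basic, and reverses the sign of $\gamma$. So we may assume that the sign in Step 1 is negative. Then $\omega(P)<1$ by (5). Since $P$ is not neutral, $\omega(1-P)\ge1$. Letting $\epsilon\to0$ and letting the fixed arguments tend to any binary context shows that $q$ is OR-like.

*Step 4: $\mathcal F\subseteq\mathcal S$ or $\mathcal F\subseteq\mathcal I$.* Suppose instead that $q\in\mathcal F\setminus\mathcal S$ and $r\in\mathcal F\setminus\mathcal I$. By (F2), $q$ has a distinguished parent that has no effect when its other $m$ parents equal 1, but has an effect when they equal 0. In particular, $m\ge1$. The mechanism $r$ has two distinguished parents that do not interact in the zero context.

Create roots $V_0,\dots,V_m$. For $1\le i\le m$, create a node $C_i$ with mechanism $r$. Its distinguished parents are $V_{i-1}$ and $V_i$, and its other parents, if any, are new roots. Let $\mathbf Z_i$ consist of $C_i$ and these new roots, and let $\mathbf Z=\mathbf Z_1\cdots\mathbf Z_m$. Next, for each tuple $(W_1,\dots,W_m)\in\mathbf Z_1\times\dots\times\mathbf Z_m$, append to the sequence $V_0,V_1,\dots$ a node with mechanism $q$. Its distinguished parent is the preceding node of the sequence, and its other parents are $W_1,\dots,W_m$. Let $V_n$ be the last node.

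Given any $z$, the distribution of $V_0,\dots,V_n$ is a product of positive factors, one for each link $V_{i-1}V_i$. Hence $V_0\perp V_{i+1}|\mathbf ZV_i$ for $1\le i<n$. Moreover, the two ends of a link are dependent given $z$ iff its factor has rank two.

Each link has rank two for some $z$. For $i>m$, take $z=\mathbf 0$. For $i\le m$, set $C_i=1$ and the rest of $\mathbf Z_i$ to 0. Up to positive functions of one variable, the factor is then $1-r_1(v_{i-1})r_2(v_i)$, where $r_1$ and $r_2$ are non-constant by (F2). This has rank two. So $V_{i-1}\not\perp V_i|\mathbf Z$ for all $i$, and repeated use of weak transitivity gives $V_0\not\perp V_n|\mathbf Z$.

However, every $z$ makes some link have rank one. If $z$ is zero on all of some $\mathbf Z_i$, then link $i$ has rank one. Otherwise, some tuple $(W_1,\dots,W_m)$ consists of ones, and the link appended for that tuple has rank one. Therefore $V_0\perp V_n|\mathbf Z$, a contradiction. $\square$

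None of the five families contains another, so they are exactly the maximal basic families that guarantee faithfulness. Indeed, only $\mathcal T$ contains a one-parent mechanism with $q(0)<q(1)$. The two-parent leaky noisy-OR belongs only to $\mathcal S$. The mechanism with $q_{00}=2/3$ and $q_{01}=q_{10}=q_{11}=1/3$ belongs only to $\mathcal I$. The remaining two cases follow by duality.

The proof of Theorem 1 also yields a result for variables with any finite number of ordered states.

**Theorem 3** *Consider a strictly positive BN in which each node $X$ has states $0,\dots,m_X$, with $m_X\geq1$. Suppose that each ratio*
$$q_{X,j}=\frac{p(X\le j-1|Pa(X))}{p(X\le j|Pa(X))},\qquad1\le j\le m_X,$$
*is strictly decreasing in every parent and satisfies $q_{X,j}(x\vee x')\,q_{X,j}(x\wedge x')\ge q_{X,j}(x)\,q_{X,j}(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then the BN is faithful.*

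**Proof:** Replace each $X$ by bits $X^1,\dots,X^{m_X}$, and decode them as the largest $j$ with $X^j=1$, or as 0 if there is none. Let the parents of $X^j$ be all the bits of the parents of $X$, and let its mechanism be $q_{X,j}$ evaluated at the decoded values. The decoded variables have distribution $p$, because $\prod_{i>j}q_{X,i}=p(X\le j|Pa(X))$.

Decoding is monotone and preserves $\vee$. The decoded value of the minimum of two bit vectors is at most the minimum of their decoded values. Hence the new mechanisms are OR-like.

Suppose that $sep(A,B|\mathbf Z)$ fails. Then $A^{m_A}$ and $B^{m_B}$ are not separated given the bits of $\mathbf Z$, since a path in the moral graph can be followed through the highest bits. Apply the proof of Theorem 1 to them, visiting $C^1$ last among the bits of each $C\in\mathbf Z$. Property $(*)$ holds by strict monotonicity.

Every $C^j$ with $j\ge2$ is set to 0, because it has the same parents as $C^1$, which is still in $\mathbf J$ when $C^j$ is visited. So the chosen assignment of bits is exactly an event $\mathbf Z=z$ with all $z_C\in\{0,1\}$. Given this event, $A^{m_A}$ and $B^{m_B}$ are dependent. They are the indicators of $A=m_A$ and $B=m_B$, so $A\not\perp B|\mathbf Z$. $\square$

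## 5 DISCUSSION

We have determined the basic families of binary mechanisms for which minimality implies faithfulness. They coincide with the basic families for which composition and weak transitivity can be taken for granted. This complements the criteria of [Peña, 2007, Peña, 2010], which apply to abstract graphoids but require a polytree. Within our families, more dependencies can be read even from a polytree. For instance, if $A\to C\leftarrow B$ and $C$ has two children $D$ and $E$, then Theorem 1 gives $A\not\perp B|DE$, on which the criterion of [Peña, 2007] is silent.

Theorem 2 also shows that positive influences alone are not enough. Logistic and probit mechanisms with two positive weights are neutral, so both families contain networks that violate weak transitivity. So does the family that allows both leaky noisy-OR and leaky noisy-AND nodes.

The closest result on exact faithfulness over arbitrary graphs that we know of is in [Fallat et al., 2017]: multivariate totally positive distributions that are graphoids are faithful to their undirected concentration graphs. Total positivity excludes explaining away, and so it excludes a noisy-OR node with two independent parents. The results of [Meek, 1995, Boeken et al., 2024] cover all DAGs but leave an exceptional set of distributions, and [Vollmer et al., 2026] study cancellations that occur in that set. We are not aware of an earlier proof of Theorem 1 even for noisy-OR networks.

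Several of our ingredients have earlier sources. For a mechanism, the two conditions in Definition 1 are the signs of influence and of product synergy used in qualitative probabilistic networks [Wellman, 1990, Wellman & Henrion, 1993]. The weak inequality in Lemma 2 belongs with the conditional correlation inequalities of [van den Berg & Kahn, 2001, van den Berg et al., 2006, Liggett, 2006]. Classifying local functions by the gadgets they generate, with unary functions available for free, is a method from counting complexity [Bulatov et al., 2013].

The application that motivates [Peña, 2007] is a dynamic BN of genes and proteins in which the proteins are hidden. Such a network shares its parameters across time, so the usual almost-sure faithfulness argument does not apply to it directly. Theorem 1 is unaffected by parameter sharing. If the mechanisms come from one of the five families, then separation in the unrolled graph describes exactly the independencies among the observed nodes, and their marginal distribution is a CWT graphoid.

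Our results assume strict positivity, and they show that dependencies exist without bounding their strength. For variables with more than two states, Theorem 3 is only a sufficient condition, and we leave the classification open.
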